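# A direct proof of the ideal formulation for a ReLU neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Anderson, Huchette, Tjandraatmadja, and Vielma on mixed-integer programming (MIP) formulations for a rectified linear unit (ReLU) over a bounded box. After one rearrangement of their inequalities, every fractional point of the relaxation can be written explicitly as a convex combination of two integer feasible points. This shows that the formulation is ideal without appeal to an extended formulation, Fourier–Motzkin elimination, or duality. The same rearrangement yields their linear-time separation rule. It also shows that every inequality in their exponential family defines a facet, under the original conditions that the box is full-dimensional and the pre-activation takes both signs on it.

**Keywords:** Mixed-integer programming · Ideal formulations · Neural networks

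## 1 Introduction

Certifying the robustness of a classifier, or choosing an action from a learned cost function, requires optimizing over the inputs of a trained neural network. A MIP model for such a problem is usually assembled one neuron at a time. For ReLU networks, the basic object is therefore the set

$$
G=\{(x,y)\in[L,U]\times\mathbb R : y=\max\{0,f(x)\}\},\qquad f(x)=w\cdot x+b,
$$

where $[L,U]\subseteq\mathbb R^n$ is a box. Anderson, Huchette, Tjandraatmadja, and Vielma [1] found an ideal formulation for $G$ whose only auxiliary variable is a single binary. Their result is the main theorem of the talk [7], and this note gives a simpler proof of it.

### 1.1 MIP formulation preliminaries

A polyhedron $Q$ in the variables $(x,y,z)$, together with the requirement $z\in\{0,1\}$, is a *formulation* for $G$ if its points with binary $z$ project onto exactly $G$. We call $Q$ the *relaxation*. The formulation is *ideal* if $z$ is binary at every extreme point of $Q$. An inequality valid for $Q$ is *facet-defining* if it is tight on a face of dimension $\dim Q-1$.

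Labeling each point of $G$ by the state of the neuron gives the set

$$
S=\{(x,0,0): x\in[L,U],\ f(x)\le 0\}\ \cup\ \{(x,f(x),1): x\in[L,U],\ f(x)\ge 0\},
$$

which projects onto $G$. This is the Cayley embedding construction used in [2, 12].

### 1.2 Contributions

We prove all three assertions of the theorem: idealness, the facet property, and linear-time separation. No outside result is used in the proof.

The main simplification concerns idealness. Given a fractional point, we move two copies of its input $x$ in opposite directions until the copy labeled active accounts for all of $y$. The constraints $y\ge0$ and $y\ge f(x)$ then say exactly that both copies are labeled correctly. Only one scalar has to be chosen, and it solves a linear equation.

The other two assertions already had elementary proofs. For the facets, we replace a check of affine independence by the observation that there is a segment on which the whole exponential family is tight and every other constraint is slack. The separation argument is that of [1, Proposition 3].

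### 1.3 Relevant prior work

We know of two earlier routes to idealness. Both begin with the "multiple choice" extended formulation, whose strength follows from Balas's theorem on unions of polyhedra [4].

- **Elimination.** In [1, Appendix A.1], the $n$ auxiliary continuous variables are removed by Fourier–Motzkin elimination. This produces the desired upper bounds on $y$ together with exponentially many lower bounds, which a further case analysis shows to be redundant. Tsay et al. [11] also use elimination for their partition-based formulations, as do Kim and Luedtke [8] for binarized neurons.
- **Duality.** The journal paper [2], outlined in [7], treats the maximum of $d$ affine functions. It relaxes the extended formulation, applies Lagrangian duality, shows that the relaxation loses nothing when $d=2$, and solves a transportation problem. This framework covers much more than the ReLU, and Anh-Nguyen and Huchette [3] carry the dual approach over to staircase activations.

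Our proof is closest to [2], where the fact that one may ignore the activation regions when splitting $x$ already appears (Corollary 1). The function $h$ below is the function $\overline h$ of that paper, specialized to a ReLU on a box, and it is built from McCormick's upper estimators [9] for the products $zx_i$. Splitting a point into one copy per disjunct is the classical idea behind [4]. What we add is an explicit choice of the two copies, which makes the intermediate results of both routes unnecessary.

In related work, Hijazi, Bonami, and Ouorou [6] describe convex hulls of linear on/off constraints in the original variables. Descriptions of $\operatorname{Conv}(G)$ without the variable $z$ appear in [5, 10].

### 1.4 Starting assumptions and notation

Throughout, $w\in\mathbb R^n$ and $b\in\mathbb R$ are arbitrary, $L\le U$ are vectors in $\mathbb R^n$, and $[n]=\{1,\dots,n\}$. As in [1], put

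$$
(\breve L_i,\breve U_i)=\begin{cases}(L_i,U_i)&\text{if } w_i\ge0,\\ (U_i,L_i)&\text{if } w_i<0.\end{cases}
$$

The minimum and maximum of $f$ on the box are then $M^-=f(\breve L)$ and $M^+=f(\breve U)$. The statement in [7] is displayed with $L,U$ in place of $\breve L,\breve U$, which is the form it takes when $w\ge0$. We prove the version for weights of either sign.

## 2 An ideal formulation for ReLU neurons

Consider the system

$$
\begin{align}
&y\ge w\cdot x+b \tag{1a}\\
&y\le \sum_{i\in I}w_i\bigl(x_i-\breve L_i(1-z)\bigr)+\Bigl(b+\sum_{i\notin I}w_i\breve U_i\Bigr)z\qquad\forall I\subseteq[n] \tag{1b}\\
&(x,y,z)\in[L,U]\times\mathbb R_{\ge0}\times[0,1] \tag{1c}\\
&z\in\{0,1\}. \tag{1d}
\end{align}
$$

Let $Q$ be the polytope defined by (1a)–(1c), and write $r_I(x,z)$ for the right-hand side of (1b). The big-$M$ formulation keeps only two members of this family:

$$
r_\emptyset=M^+z\qquad\text{and}\qquad r_{[n]}=f(x)-M^-(1-z).
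$$

**Theorem 1** (Anderson, Huchette, Tjandraatmadja, and Vielma [1])**.**

**(i)** *The solution set of (1) is $S$, and $Q=\operatorname{Conv}(S)$. Hence (1) is an ideal formulation for $G$.*

**(ii)** *If $L_i<U_i$ for all $i$ and $M^-<0<M^+$, then (1a) and every inequality in (1b) are facet-defining.*

**(iii)** *At any point $(x,y,z)$, the violation $y-r_I(x,z)$ is maximized by*

$$
\hat I=\bigl\{i\in[n] : w_ix_i<w_i\bigl((1-z)\breve L_i+z\breve U_i\bigr)\bigr\}.
$$

*Thus $O(n)$ arithmetic operations and comparisons suffice to find a most violated inequality in (1b), or to show that none is violated.*

The hypotheses in (ii) are the standing assumptions of [1, Section 1.3], and are the mild conditions referred to in [7]. The sign condition cannot be dropped. If $M^+\le0$, the inequality for $I=\emptyset$ is tight on all of $Q$, and if $M^-\ge0$, the same is true for $I=[n]$.

## 3 Proof of Theorem 1

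For each $i$ with $w_i<0$, replace $(x_i,w_i,L_i,U_i)$ by $(-x_i,-w_i,-U_i,-L_i)$. This reflection preserves the products $w_ix_i$, $w_i\breve L_i$, and $w_i\breve U_i$, and hence every assertion of the theorem. So, as in [1], we may assume that $w\ge0$, $\breve L=L$, and $\breve U=U$.

### 3.1 Rewriting the inequalities

Subtracting $zf(x)$ from $r_I$ term by term gives

$$
r_I(x,z)-zf(x)=\sum_{i\in I}w_i\,(1-z)(x_i-L_i)+\sum_{i\notin I}w_i\,z(U_i-x_i).
$$

To minimize over $I$, take the smaller option in each coordinate:

$$
h(x,z):=\min_{I\subseteq[n]}r_I(x,z)=zf(x)+w\cdot s,\qquad s_i:=\min\{(1-z)(x_i-L_i),\ z(U_i-x_i)\}. \tag{2}
$$

Therefore $Q$ consists of the points with $(x,z)\in[L,U]\times[0,1]$ and

$$
zf(x)\ \le\ \max\{0,f(x)\}\ \le\ y\ \le\ zf(x)+w\cdot s, \tag{3}
$$

where the first inequality holds automatically because $0\le z\le1$.

### 3.2 Idealness

If $x\in[L,U]$ and $z\in\{0,1\}$, then $s=0$, so (3) says that $y=zf(x)=\max\{0,f(x)\}$. This is exactly the condition $(x,y,z)\in S$. Hence $S$ is the solution set of (1), and $\operatorname{Conv}(S)\subseteq Q$.

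Now let $(x,y,z)\in Q$ with $0<z<1$. By (3), there is $t\in[0,1]$ with $y=zf(x)+t\,w\cdot s$. Put

$$
x^0=x-\frac{t\,s}{1-z},\qquad x^1=x+\frac{t\,s}{z}.
$$

The definition of $s$ gives $L\le x^0\le x\le x^1\le U$. Moreover,

$$
zf(x^1)=y\ge0\qquad\text{and}\qquad(1-z)f(x^0)=f(x)-y\le0.
$$

So $(x^0,0,0)$ and $(x^1,f(x^1),1)$ both lie in $S$, and

$$
(x,y,z)=(1-z)\,(x^0,0,0)+z\,(x^1,f(x^1),1).
$$

Thus $Q=\operatorname{Conv}(S)$, and no point with fractional $z$ is extreme. This proves (i). ∎

### 3.3 Facets

The two entries of the minimum defining $s_i$ differ by

$$
(1-z)(x_i-L_i)-z(U_i-x_i)=x_i-c_i(z),\qquad\text{where } c(z):=(1-z)L+zU. \tag{4}
$$

Assume the hypotheses of (ii). Let $\Omega$ be the open set of interior points $(x,z)$ of $[L,U]\times[0,1]$ at which $\max\{0,f(x)\}<h(x,z)$. It contains $(c(z),z)$ for every $0<z<1$. Indeed, all the $r_I$ agree there by (4), so $h=r_\emptyset=zM^+$, which exceeds both $0$ and $f(c(z))=zM^++(1-z)M^-$. Since $\Omega$ is nonempty, (3) shows that $Q$ has an interior point, so $\dim Q=n+2$.

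Fix $I\subseteq[n]$, and consider the part of $\Omega$ where $x_i<c_i(z)$ for $i\in I$ and $x_i>c_i(z)$ for $i\notin I$. It is open, and it is nonempty because we can perturb $x=c(z)$ slightly in the required directions. On this set $r_I=h$ by (4), so the points $(x,r_I(x,z),z)$ above it lie in $Q$. They form a set of dimension $n+1$ on which the inequality for $I$ is tight.

For (1a), use in the same way the points $(x,f(x),z)$ above the part of $\Omega$ where $f(x)>0$. This part is open and contains $(c(z),z)$ for $z$ close to $1$. This proves (ii). ∎

### 3.4 Separation

Identities (2) and (4) hold for all real $x$ and $z$. They show that $\hat I$ takes the smaller option in each coordinate with $w_i>0$, and the other coordinates contribute nothing to either option. Hence $\hat I$ minimizes $r_I(x,z)$. One pass through the coordinates computes $\hat I$ and $r_{\hat I}(x,z)$, and a comparison with $y$ decides whether any inequality is violated. This proves (iii). ∎

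## 4 Conclusion

The proof explains why the exponentially many lower bounds produced by elimination need never be considered. Those bounds describe the smallest value of $zf(x^1)$ over all splittings $x=(1-z)x^0+zx^1$ within the box. It is enough to have one splitting whose value is at most $y$, and the trivial splitting $x^0=x^1=x$ always qualifies. The inequalities (1b) supply another whose value is at least $y$, and Section 3.2 interpolates between the two.

Since every step is explicit, the proof also complements the separation rule. In $O(n)$ operations, one either finds a constraint of $Q$ violated by a given point or writes that point as a convex combination of at most two points of $S$.

## References

Numbered results of [1] and [2] refer to the arXiv versions.

1. R. Anderson, J. Huchette, C. Tjandraatmadja, J. P. Vielma. Strong mixed-integer programming formulations for trained neural networks. *Integer Programming and Combinatorial Optimization (IPCO 2019)*, 27–42. arXiv:1811.08359.
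2. R. Anderson, J. Huchette, W. Ma, C. Tjandraatmadja, J. P. Vielma. Strong mixed-integer programming formulations for trained neural networks. *Mathematical Programming* 183 (2020), 3–39. arXiv:1811.01988.
3. T. Anh-Nguyen, J. Huchette. Neural network verification as piecewise linear optimization: Formulations for the composition of staircase functions. arXiv:2211.14706.
4. E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics* 89 (1998), 3–44.
5. P. Carrasco, G. Muñoz. Tightening convex relaxations of trained neural networks: A unified approach for convex and S-shaped activations. arXiv:2410.23362.
6. H. Hijazi, P. Bonami, A. Ouorou. A note on linear on/off constraints. NICTA technical report, 2014.
7. J. Huchette, with R. Anderson, W. Ma, C. Tjandraatmadja, J. P. Vielma, and others. Strong mixed-integer programming formulations for trained neural networks. Talk slides.
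8. W. Kim, J. Luedtke. On integer programming for the binarized neural network verification problem. arXiv:2510.01525.
9. G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems. *Mathematical Programming* 10 (1976), 147–175.
10. C. Tjandraatmadja, R. Anderson, J. Huchette, W. Ma, K. Patel, J. P. Vielma. The convex relaxation barrier, revisited: Tightened single-neuron relaxations for neural network verification. *NeurIPS 2020*. arXiv:2006.14076.
11. C. Tsay, J. Kronqvist, A. Thebelt, R. Misener. Partition-based formulations for mixed-integer optimization of trained ReLU neural networks. *NeurIPS 2021*. arXiv:2102.04373.
12. J. P. Vielma. Small and strong formulations for unions of convex sets from the Cayley embedding. arXiv:1704.03954.
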